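# A short proof of Lin's existence theorem for systems of variational inclusions problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Lin's existence theorem for systems of variational inclusions on an arbitrary product of convex sets. We use his convexity, openness and coercivity assumptions, with two conventions that his proof requires made explicit. Apart from standard facts on compactness, the only tool is the classical Knaster–Kuratowski–Mazurkiewicz lemma, applied once on a single simplex. The product is handled by dividing barycentric coordinates by their largest block sum. No maximal element theorem, fixed point theorem, continuous selection or partition of unity is used. The convex sets need not be closed, and the spaces need not be Hausdorff.

**Keywords** Systems of variational inclusions problem · KKM lemma · Maximal element · Mathematical program with variational inclusions constraints

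## 1 Introduction

Inclusions of the form $0\in g(x,y)+Q(x,y)$, with $g$ single valued and $Q$ multivalued, go back to Robinson [13]. In 2007, Lin [7] considered a system of inclusions with an arbitrary number of unknowns.

Let $I$ be a nonempty index set. For each $i\in I$, let $V_i$, $U_i$, $Z_i$ be real topological vector spaces (t.v.s.), and let $Y_i\subseteq V_i$ be nonempty and convex. Give $Y=\prod_{i\in I}Y_i$ the product topology. Let $F_i:Y\multimap U_i$, $G_i:Y\times Y_i\multimap Z_i$ and $T_i:Y\multimap Y_i$ be multivalued maps. This notation is kept throughout. The problem is:

**(SVIP)** Find $\bar y\in Y$ such that, for every $i\in I$,
$$0\in F_i(\bar y)\quad\text{and}\quad 0\in G_i(\bar y,v)\ \text{ for all } v\in T_i(\bar y).$$

The main result of [7] is its Theorem 3.1, which gives sufficient conditions for (SVIP) to have a solution. Lin applies it to Ekeland's variational principle, common fixed points and semi-infinite problems. His proof is a reduction to a maximal element theorem for families of maps, taken from Deguire, Tan and Yuan [2] and Lin and Ansari [8]. All the topological work lies in that theorem. Lin and Ansari [9] also use a maximal element theorem to solve systems of variational relations.

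When $I$ is a singleton, problems of this kind yield to Fan's form [3] of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [5]; see Luc [10]. For a system, the difficulty is that convexity is available only one coordinate at a time, and the coordinate in which a point fails to be a solution varies with the point. One standard remedy is to build a self-map of the product from a partition of unity, in the manner of Browder [1], and to apply a fixed point theorem. Another is to invoke Peleg's extension [12] of the KKM lemma to products of simplices, as in Marchi and Martínez-Legaz [11]; see also Lassonde and Schenkel [6].

In this paper we show that neither is needed. We change Fan's map $t\mapsto\sum_k t_kv_k$ by introducing a base point and one denominator, and the one-index argument then works for every index set. The result is a complete proof of Lin's theorem from the KKM lemma on one simplex.

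Two ingredients are borrowed. The open sets in Step 1 of the proof are the lower sections of Lin's auxiliary maps, and the treatment of coercivity in Step 2 is the usual one in KKM theory (compare Fan [4]). Our contribution is the use of the map (3) in Step 3. Its normalization is familiar in topology, where it identifies a join with part of a product of cones, but we do not know of an earlier use of it for the present purpose.

## 2 Preliminaries

For a multivalued map $T:X\multimap X'$ we write $T^-(v)=\{x\in X: v\in T(x)\}$. The convex hull of a set $A$ is $\operatorname{co}A$. The words open and closed, applied to subsets of $Y$, refer to the topology of $Y$. Compactness means the finite subcover property, and no separation axiom is assumed. Put
$$\Delta=\{t\in\mathbb R^n: t_1,\dots,t_n\ge0,\ t_1+\dots+t_n=1\}.$$

We use Tychonoff's theorem on products of compact spaces and the following two lemmas.

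**Lemma 2.1** (KKM [5]) *Let $D_1,\dots,D_n$ be closed subsets of $\Delta$. Suppose that for every $t\in\Delta$ there is $k$ with $t_k>0$ and $t\in D_k$. Then $D_1\cap\dots\cap D_n\ne\emptyset$.*

**Lemma 2.2** *If $M$ is a nonempty compact convex subset of a t.v.s. and $N$ is a finite subset of that space, then $\operatorname{co}(M\cup N)$ is compact.*

*Proof* The set $\operatorname{co}(M\cup\{v\})$ is the image of $[0,1]\times M$ under the continuous map $(\lambda,x)\mapsto\lambda v+(1-\lambda)x$. Add the points of $N$ one at a time. □

## 3 The existence theorem for systems of variational inclusions

The next statement contains Theorem 3.1 of [7]. The two are compared in Remark 3.1.

**Theorem 3.1** *For each $i\in I$, let $T_i$ have nonempty values, let $Q_i:Y\times Y_i\multimap Z_i$ be a multivalued map, and put*
$$W_i=\{y\in Y:0\in F_i(y)\},$$
$$A_i(y)=\{v\in Y_i:0\notin G_i(y,v)\},\qquad B_i(y)=\{v\in Y_i:0\notin Q_i(y,v)\}.$$
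*Assume that for all $i\in I$, $y\in Y$ and $v\in Y_i$:*

1. *$W_i$ is closed, and $y_i\in T_i(y)$ implies $y\in W_i$;*
2. *$T_i^-(v)$ is open;*
3. *$T_i(y)$ and $B_i(y)$ are convex, $A_i^-(v)$ is open, and $0\in Q_i(y,y_i)$;*
4. *$A_i(y)\subseteq B_i(y)$.*

*Assume also that*

5. *there are a nonempty compact set $K\subseteq Y$ and nonempty compact convex sets $M_i\subseteq Y_i$ $(i\in I)$ such that, for each $y\in Y\setminus K$, some $j\in I$ satisfies $M_j\cap T_j(y)\cap A_j(y)\ne\emptyset$.*

*Then the solution set of* (SVIP) *is nonempty and compact.*

*Proof* **Step 1: the open sets.** For $i\in I$ and $v\in Y_i$, let
$$O(i,v)=T_i^-(v)\cap\bigl(A_i^-(v)\cup(Y\setminus W_i)\bigr).$$
These sets are open by conditions 1–3. Since each $T_i(y)$ is nonempty, $y$ solves (SVIP) exactly when it lies in none of them. By condition 5, the sets $O(i,v)$ with $v\in M_i$ cover $Y\setminus K$. So the solution set is a closed subset of $K$, and hence compact.

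For all $y\in Y$ and $i\in I$,
$$y_i\notin\operatorname{co}\{v\in Y_i: y\in O(i,v)\}.\tag{1}$$
Suppose otherwise. Every $v$ in the braces belongs to the convex set $T_i(y)$, so $y_i\in T_i(y)$, and therefore $y\in W_i$. Then every such $v$ belongs to $A_i(y)$, and so to the convex set $B_i(y)$. This gives $y_i\in B_i(y)$, contrary to $0\in Q_i(y,y_i)$.

**Step 2: a finite cover.** Suppose that there is no solution. Then the sets $O(i,v)$ cover $Y$, and finitely many of them cover $K$. For each $i$, let $N_i$ be the finite set of those $v$ for which $O(i,v)$ was chosen, and put $C_i=\operatorname{co}(M_i\cup N_i)\subseteq Y_i$. The sets $O(i,v)$ with $v\in C_i$ cover both $K$ and $Y\setminus K$. The nonempty set $C=\prod_{i\in I}C_i$ is compact by Lemma 2.2 and Tychonoff's theorem. Hence
$$C\subseteq O(i_1,v_1)\cup\dots\cup O(i_n,v_n)\tag{2}$$
for some indices $i_k\in I$, not necessarily distinct, and some points $v_k\in C_{i_k}$.

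**Step 3: one simplex.** Fix $a\in C$. For $t\in\Delta$ and $i\in I$, define
$$s_i(t)=\sum_{k:\,i_k=i}t_k,\qquad m(t)=\max_{1\le k\le n}s_{i_k}(t)\ge\frac1n,$$
$$p_i(t)=\Bigl(1-\frac{s_i(t)}{m(t)}\Bigr)a_i+\sum_{k:\,i_k=i}\frac{t_k}{m(t)}\,v_k,\tag{3}$$
where empty sums are zero. The coefficients in (3) are continuous and nonnegative, and their sum is $1$. Thus $p=(p_i)_{i\in I}$ maps $\Delta$ continuously into $C$, and the sets
$$D_k=\{t\in\Delta:p(t)\notin O(i_k,v_k)\}$$
are closed.

Given $t\in\Delta$, choose $i$ with $s_i(t)=m(t)$. The coefficient of $a_i$ in (3) vanishes, so $p_i(t)$ is a convex combination of the points $v_k$ with $i_k=i$ and $t_k>0$. By (1), at least one such $k$ has $p(t)\notin O(i,v_k)$, that is, $t\in D_k$.

Lemma 2.1 now gives a point $t\in D_1\cap\dots\cap D_n$. Then $p(t)$ lies in $C$ but in none of the sets $O(i_k,v_k)$, which contradicts (2). □

**Remark 3.1** (a) In [7] the spaces are Hausdorff and each $Y_i$ is closed. We used neither assumption.

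(b) In place of the implication in condition 1, Lin assumes $T_i(Y)\subseteq H_i$, where
$$H_i=\{y_i\in Y_i:0\in F_i(y)\text{ for }y=(y_i)_{i\in I}\in Y\}.$$
His proof infers $y_i\notin H_i$ from $0\notin F_i(y)$. So the definition is to be read as "for every $y$ with $i$th coordinate $y_i$". With this reading, $y_i\in T_i(y)\subseteq H_i$ gives $y\in W_i$, and his assumption implies ours.

With the reading "for some $y$" the theorem would be false. Take $I=\{1,2\}$, $Y_i=[0,1]$, $T_i\equiv Y_i$, $G_i=Q_i\equiv\{0\}$, $K=Y$, $M_i=Y_i$, and
$$F_1(y)=\{y_1-y_2\},\qquad F_2(y)=\{|y_1-y_2|-\tfrac12\}.$$
Each $W_i$ is closed and projects onto $Y_i$, and conditions 2–5 hold, but $W_1\cap W_2=\emptyset$.

(c) The assumption $T_i(y)\neq\emptyset$ is used in Lin's proof, although it is not listed in his statement. It cannot be dropped: take one index, $Y=[0,1]$, $T\equiv\emptyset$, $F\equiv\{1\}$ and $G=Q\equiv\{0\}$.

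**Remark 3.2** If $I$ is a singleton, then $m\equiv1$ and (3) is Fan's map $p(t)=\sum_kt_kv_k$. So the passage to systems costs only the formula (3) and the choice of a largest block.

By comparison, a fixed point proof would continue from (2) by constructing a partition of unity and assembling from it a self-map of a product of polytopes. It would have to allow for points where all the weights attached to one index vanish. It would then apply Brouwer's theorem on that product and analyse the fixed point equation. The map $p$ replaces these steps, and its formula does not involve the open sets at all.

Step 3 uses only (1) and the openness of the sets $O(i,v)$. When the $C_i$ are finitely many simplices and the $v_k$ are their vertices, it proves Peleg's theorem [12] directly from Lemma 2.1.

**Remark 3.3** The paper [7] has a second existence result, its Theorem 3.5, which also requires $\bar y_i\in T_i(\bar y)$. We do not treat it, since it fails as printed. With one index, $Y=[0,1]$, $T\equiv\{0\}$, $F(y)=\{y-1\}$ and $G\equiv\{0\}$, its hypotheses hold, but the only fixed point of $T$ is $0$, and $0\notin F(0)$.

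## 4 Applications to maximal elements and mathematical programs

The maximal element theorem on which Lin's proof rests ([7, Lemma 2.3], from [2, 8]) can now be obtained as a consequence.

**Corollary 4.1** *For each $i\in I$, let $S_i:Y\multimap Y_i$ be a multivalued map. Assume that*

1. *$S_i^-(v)$ is open and $y_i\notin\operatorname{co}S_i(y)$ for all $i\in I$, $v\in Y_i$ and $y\in Y$;*
2. *there are a nonempty compact set $K\subseteq Y$ and nonempty compact convex sets $M_i\subseteq Y_i$ such that, for each $y\in Y\setminus K$, some $j\in I$ satisfies $M_j\cap S_j(y)\ne\emptyset$.*

*Then there is $\bar y\in Y$ with $S_i(\bar y)=\emptyset$ for every $i\in I$.*

*Proof* Take $U_i=Z_i=\mathbb R$, $T_i\equiv Y_i$ and $F_i\equiv\{0\}$. Let $G_i(y,v)$ be $\{1\}$ if $v\in S_i(y)$ and $\{0\}$ otherwise. Define $Q_i$ in the same way from $\operatorname{co}S_i(y)$. Then $W_i=Y$, $A_i(y)=S_i(y)$ and $B_i(y)=\operatorname{co}S_i(y)$, so Theorem 3.1 applies. Any solution $\bar y$ of (SVIP) has $S_i(\bar y)=\emptyset$ for every $i$. □

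**Remark 4.1** Some input as strong as Lemma 2.1 is unavoidable, because Theorem 3.1 in turn implies that lemma. Given $D_1,\dots,D_n$ as in Lemma 2.1, let $e_1,\dots,e_n$ be the vertices of $\Delta$ and put $S(t)=\{e_k:t\notin D_k\}$. Each $S^-(v)$ is open, and the hypothesis of the lemma says that $t\notin\operatorname{co}S(t)$. Corollary 4.1, with one index and $Y=K=M=\Delta$, gives $t$ with $S(t)=\emptyset$. This point lies in every $D_k$.

Finally, we obtain an existence result for mathematical programs with variational inclusions constraints; compare [7, Remark 5.1].

**Corollary 4.2** *Under the assumptions of Theorem 3.1, every lower semicontinuous function $f:Y\to\mathbb R$ attains a minimum on the solution set of* (SVIP).

*Proof* By Theorem 3.1, that set is nonempty and compact. □
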